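# A direct solution of the dividends problem with a terminal value for spectrally negative Lévy processes with a completely monotone jump density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Loeffen's theorem on de Finetti's dividends problem with a terminal value. The theorem states that a barrier strategy is optimal when the surplus is a spectrally negative Lévy process with a completely monotone jump density. The exception is a Cramér–Lundberg process with a large terminal value, for which immediate liquidation is optimal. The known proofs first show that the derivative of the scale function is log-convex. We bypass this step and check the sign of the generator above the best barrier directly. The proof uses one derivative of the scale function, and it applies whenever the discount rate plus the tail of the Lévy measure is log-convex.

*Keywords:* Lévy process; stochastic control; dividend problem; barrier strategy; complete monotonicity

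*2020 Mathematics Subject Classification:* Primary 60G51; Secondary 93E20

## 1. Introduction

This paper concerns de Finetti's dividends problem [6] when a fixed amount is received, or paid, at ruin. The setting is that of Loeffen [10]. Let $X$ be a spectrally negative Lévy process, not having monotone paths, with respect to a filtration satisfying the usual conditions. Write $E_x$ for expectation when $X_0=x$. The Laplace exponent of $X$ is
$$
\psi(\theta)=\gamma\theta+\tfrac12\sigma^2\theta^2+\int_{(0,\infty)}\big(e^{-\theta y}-1+\theta y\mathbf 1_{\{y<1\}}\big)\,\nu(dy),\qquad\theta\ge0,
$$
where $\int(1\wedge y^2)\,\nu(dy)<\infty$. Put
$$
\lambda=\nu(0,\infty),\qquad c=\gamma+\int_{(0,1)}y\,\nu(dy).
$$
If $X$ has bounded variation, then $c\in(0,\infty)$ is its drift. If $\sigma=0$ and $\lambda<\infty$, then $X$ is a Cramér–Lundberg process with premium rate $c$.

A strategy $\pi$ is an adapted, nondecreasing, left-continuous process $L$ with $L_0=0$, which records the dividends paid. It leaves the surplus $U=X-L$, and ruin occurs at $\tau=\inf\{t>0:U_t<0\}$. The strategy is *admissible* if $\Delta L_t:=L_{t+}-L_t\le U_t\vee0$ for all $t\le\tau$. Given a discount rate $q>0$ and a terminal value $S\in\mathbb R$, its value is
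$$
v_\pi(x)=E_x\Big(\int_{[0,\tau]}e^{-qt}\,dL_t+Se^{-q\tau}\Big).
$$
An admissible strategy is *optimal* if it maximizes $v_\pi(x)$ for every $x\ge0$.

Two kinds of admissible strategy appear in the solution. The *barrier strategy* at $a\ge0$ is given by $L_t=(\sup_{s<t}X_s-a)\vee0$ for $t>0$. The *take-the-money-and-run strategy* pays out the initial surplus and forces ruin at once, so its value is $x+S$.

Define
$$
T(x)=q+\nu(x,\infty),\qquad x>0.
$$

**Theorem 1.** *Suppose that $\nu$ has a completely monotone density or, more generally, that $T$ is log-convex on $(0,\infty)$.*

*(i) If $\sigma>0$, or $\lambda=\infty$, or $\lambda<\infty$ and $S\le c/q$, then some barrier strategy is optimal.*

*(ii) If $\sigma=0$, $\lambda<\infty$ and $S>c/q$, then the take-the-money-and-run strategy is optimal.*

The first hypothesis implies the second. Indeed, by Bernstein's theorem, a completely monotone density makes $T$ the Laplace transform of a positive measure, and such a transform is log-convex by Hölder's inequality. Some hypothesis on $\nu$ is needed, by an example of Azcue and Muler [4].

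For completely monotone densities, Theorem 1 is the main result of [10]. The case $S=0$ was proved in [9], building on [2], and was extended to log-convex densities in [8]. Loeffen and Renaud [12] covered log-convex tails and allowed an affine penalty at ruin, which we do not consider. Our hypothesis is slightly weaker than log-convexity of the tail. For example, it holds for $\nu(x,\infty)=\lambda((1-x)^+)^2$ with $0<\lambda\le q$.

All these proofs go through the shape of the scale function $W$. In [10], the theory of complete Bernstein functions is used to show that $W'$ is strictly log-convex. A case analysis of a differential equation then shows that the function $\zeta$ in (5) below is unimodal. Finally, a comparison of barrier strategies turns this into the Hamilton–Jacobi–Bellman inequality. The proof in [12] also rests on the log-convexity of $W'$.

We need none of these three steps, and we do not recover their conclusions about $W'$ and $\zeta$. We take any maximizer $a$ of $\zeta$ and consider the generator term in the Hamilton–Jacobi–Bellman inequality above $a$. It is an explicit integral of $T$ against a positive measure, and one differentiation shows that it can only rise and then fall. If it were positive anywhere, a higher barrier would be better than $a$. The facts about $W$ that we quote hold for every Lévy measure without atoms.

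Several ingredients have precedents. The function $\zeta$ and the scheme of choosing the best barrier and then verifying it come from [2, 9, 10]. For the problem with compulsory capital injections, where the value function is concave, [2, Lemma 4] shows that the generator term is concave above the barrier and then argues by comparison with a higher barrier. Identities linking this term to the gain from raising the barrier also appear in [3]. The closest technique is that of Loeffen and Palmowski [11, Theorem 2]. For a different control problem, they restart a renewal equation at a zero of its solution and use the monotonicity of ratios of translates of $T$. Lemmas 3 and 4 below use the same two devices, although [11] still takes the log-convexity of $W'$ as an input. Mollifying before applying Itô's formula is standard.

Section 2 collects what we need about scale functions, and Section 3 proves Theorem 1. From now on $T$ is log-convex. In particular, $T$ is locally Lipschitz, so $\nu$ has a density.

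## 2. Scale functions

The $q$-scale function $W$ vanishes on $(-\infty,0)$, is continuous on $[0,\infty)$, and has Laplace transform $1/(\psi(\theta)-q)$ for large $\theta$. Write $\overline W(x)=\int_0^xW(y)\,dy$. We use the following standard facts; see [2, Section 3] or [7].

Since $\nu$ has no atoms, $W\in C^1(0,\infty)$. Moreover, $W'>0$ and $W'(x)\to\infty$ as $x\to\infty$. At the origin,
$$
W(0)=\begin{cases}1/c&\text{if $X$ has bounded variation},\\0&\text{otherwise},\end{cases}
\qquad
W'(0+)=\begin{cases}2/\sigma^2&\text{if }\sigma>0,\\(q+\lambda)/c^2&\text{if }\sigma=0,\ \lambda<\infty,\\ \infty&\text{otherwise}.\end{cases}\tag{1}
$$
For the barrier strategy at $a>0$ and $0\le x\le a$, [2, Proposition 1] and [1, Theorem 1] give
$$
E_x\int_{[0,\tau]}e^{-qt}\,dL_t=\frac{W(x)}{W'(a)},\qquad
E_xe^{-q\tau}=1+q\overline W(x)-q\frac{W(a)}{W'(a)}W(x).\tag{2}
$$

We next write the generator
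$$
\Gamma f(x)=\gamma f'(x)+\tfrac12\sigma^2f''(x)+\int_{(0,\infty)}\big(f(x-y)-f(x)+yf'(x)\mathbf 1_{\{y<1\}}\big)\,\nu(dy)
$$
as a convolution. Define the signed measure $K=\frac12\sigma^2\delta_0+k(x)\,dx$ on $[0,\infty)$, where
$$
k(x)=\gamma-qx+\int_{(0,\infty)}\big(y\mathbf 1_{\{y<1\}}-x\wedge y\big)\,\nu(dy),\qquad x>0.
$$
The function $k$ is integrable near $0$, because $\int_0^\infty(y-x)^+dx=y^2/2$. It satisfies
$$
k'=-T,\qquad k(0+)=c.\tag{3}
$$

We identify a locally integrable function with the measure of which it is the density. Stieltjes measures such as $dW$ include their atom at $0$. If two functions on $(0,\infty)$ are continuous and integrable near $0$, then their convolution is continuous on $(0,\infty)$. For this reason the identities between densities in Lemma 3 hold at every point.

Part (b) of the next lemma is a form of the well-known renewal equation for $W$; compare [5, 8].

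**Lemma 1.** *(a) If $f$ is smooth and vanishes on a left half-line, then $(\Gamma-q)f=K*f''$.*

*(b) We have $K*dW=\mathbf 1_{(0,\infty)}$.*

*Proof.* Part (a) follows from Fubini's theorem and the identities
$$
\int_0^\infty f''(x-s)\,ds=f'(x),\qquad\int_0^\infty sf''(x-s)\,ds=f(x),
$$
$$
\int_0^\infty(s\wedge y)f''(x-s)\,ds=f(x)-f(x-y).
$$
These identities also hold for $f(x)=e^{\theta x}$ with $\theta>0$. Hence $K$ has Laplace transform $(\psi(\theta)-q)/\theta^2$. The transform of $dW$ is $\theta/(\psi(\theta)-q)$, so that of $K*dW$ is $1/\theta$. $\square$

## 3. Proof of Theorem 1

Put $\kappa=qS$ and $u_\pi=v_\pi-S$, so that
$$
u_\pi(x)=E_x\Big(\int_{[0,\tau]}e^{-qt}\,dL_t-\kappa\int_0^\tau e^{-qt}\,dt\Big).
$$
We prove a verification lemma, choose the best barrier, and check that its value satisfies the lemma.

**Lemma 2** (Verification lemma). *Let $w$ vanish on $(-\infty,0)$, and let $w(x)-x$ be nonnegative, continuous and nondecreasing on $[0,\infty)$. Suppose that $K*dw$ has a density $G$ on $(0,\infty)$ such that $G(x)-\kappa x$ is nonincreasing. Then $u_\pi\le w$ on $[0,\infty)$ for every admissible $\pi$.*

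*Proof.* Let $\varphi$ be a smooth probability density with compact support in $(-\varepsilon,0)$, and put $f=\varphi*w$. Then $f$ is smooth, nonnegative and zero on $(-\infty,-\varepsilon]$. For $x\ge0$, a convolution with $\varphi$ evaluated at $x$ involves only the interval $(x,x+\varepsilon)$. Thus, by Lemma 1(a),
$$
f'\ge1\quad\text{and}\quad(\Gamma-q)f=(\varphi*G)'\le\kappa\qquad\text{on }[0,\infty).
$$

Fix $x\ge0$ and an admissible strategy, and let $L^c$ be the continuous part of $L$. Itô's formula (see Appendix A) gives a local martingale $M$ with $M_0=0$ such that
$$
\begin{aligned}
e^{-qt}f(U_{t+})=f(x)+M_t&+\int_0^te^{-qs}(\Gamma-q)f(U_{s-})\,ds-\int_0^te^{-qs}f'(U_{s-})\,dL^c_s\\
&-\sum_{0\le s\le t}e^{-qs}\big(f(U_s)-f(U_s-\Delta L_s)\big).
\end{aligned}\tag{4}
$$
For $0<s\le\tau$ we have $U_{s-}\ge0$. For $0\le s\le\tau$, admissibility gives either $\Delta L_s=0$ or $U_s-\Delta L_s\ge0$, so $f(U_s)-f(U_s-\Delta L_s)\ge\Delta L_s$. Since $f\ge0$, it follows that
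$$
\int_{[0,t\wedge\tau]}e^{-qs}\,dL_s-\kappa\int_0^{t\wedge\tau}e^{-qs}\,ds\le f(x)+M_{t\wedge\tau}.
$$
In particular, $M_{t\wedge\tau}$ is bounded below and is therefore a supermartingale. Taking expectations and letting $t\to\infty$ gives $u_\pi(x)\le f(x)$. Finally, $f(x)\to w(x)$ as $\varepsilon\downarrow0$. $\square$

Write $u_a$ for $u_\pi$ when $\pi$ is the barrier strategy at $a$, and define
$$
\zeta(a)=\frac{1-\kappa W(a)}{W'(a)}\quad(a>0),\qquad\zeta(0)=\zeta(0+).\tag{5}
$$
By (1), $\zeta$ is finite and continuous on $[0,\infty)$. For $a>0$, (2) gives
$$
u_a(x)=\kappa\overline W(x\wedge a)+\zeta(a)W(x\wedge a)+(x-a)^+,\qquad x\ge0.\tag{6}
$$
Under the barrier strategy at $0$, ruin is immediate if $\sigma>0$ or $\lambda=\infty$. Otherwise dividends are paid at rate $c$ until the first jump, which causes ruin. Hence
$$
u_0(x)=\begin{cases}x+\dfrac{c-\kappa}{q+\lambda}&\text{if }\sigma=0,\ \lambda<\infty,\\[1ex]x&\text{otherwise}.\end{cases}\tag{7}
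$$
Comparing with (1), we see that (6) also holds for $a=0$.

**Proposition 1.** *If $\kappa W(0)<1$, then $z=\sup\zeta$ is positive, finite and attained.*

*Proof.* Since $\zeta>0$ immediately to the right of $0$, we have $z>0$. Let $z_\infty=\limsup_{a\to\infty}\zeta(a)$. By (2), $u_a(x)\le W(x)/W'(a)+|S|$ for $0<x\le a$. Letting $a\to\infty$ in (6) gives
$$
\kappa\overline W(x)+z_\infty W(x)\le|S|,\qquad x>0.
$$
So $z_\infty<\infty$, and hence $z<\infty$. The function $\kappa\overline W+zW$ is nonnegative at $0$ and has derivative $1+(z-\zeta)W'\ge1$. Therefore $\kappa\overline W(x)+zW(x)\ge x$. Taking $x>|S|$ shows that $z_\infty<z$, so the supremum is attained. $\square$

For the next two lemmas, assume that $\kappa W(0)<1$ and fix any $a\ge0$ with $\zeta(a)=z$. Put
$$
H=\kappa\overline W+zW,\qquad p=H'-1=(z-\zeta)W',\qquad m(dy)=zW(0)\,\delta_0(dy)+p(y)\,dy.
$$
Then $dH=dy+m(dy)$ on $[0,\infty)$, and the choice of $a$ gives
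$$
p\ge0,\qquad m\ge0,\qquad p(a)=0.
$$
If $a=0$, then $\zeta(0)=z>0$ forces $W'(0+)<\infty$, so $p$ extends continuously to $0$ with $p(0)=0$. By Lemma 1(b),
$$
(K*dH)(x)=z+\kappa x,\qquad x>0.\tag{8}
$$

For $b=a$ or $0<b<a$, set $p_b=p\mathbf 1_{(b,\infty)}$ and
$$
F_b(x)=k(x)-\kappa-\int_{[0,b]}T(x-y)\,m(dy),\qquad x>b.
$$
The function $F_a$ is the generator term described in the introduction.

**Lemma 3.** *For these values of $b$ and all $x>b$,*
$$
(K*p_b)(x)=\tfrac12\sigma^2p(b)-\int_b^xF_b(y)\,dy,\tag{9}
$$
$$
p(x)=\tfrac12\sigma^2p(b)\,W'(x-b)-\int_{[0,x-b)}F_b(x-y)\,dW(y).\tag{10}
$$

*Proof.* In (8), split $dH$ into Lebesgue measure, the restriction of $m$ to $[0,b]$, and $p_b$. For $x>b$ this gives
$$
(K*p_b)(x)=z+\kappa x-\tfrac12\sigma^2-\int_0^xk(y)\,dy-\int_{[0,b]}k(x-y)\,m(dy).
$$
By (3), the right side has derivative $-F_b(x)$. The left side equals $\frac12\sigma^2p(x)+\int_b^xk(x-y)p(y)\,dy$, which tends to $\frac12\sigma^2p(b)$ as $x\downarrow b$. Since $F_b$ is bounded above by the locally integrable function $k-\kappa$, it follows that $F_b$ is integrable near $b$ and that (9) holds.

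Now extend $F_b$ by zero to $(-\infty,b]$ and convolve (9) with $dW$. By Lemma 1(b),
$$
\int_b^xp(y)\,dy=\tfrac12\sigma^2p(b)\,W(x-b)-\int_b^x(F_b*dW)(y)\,dy.
$$
Differentiating gives (10). $\square$

The next lemma is the only place where log-convexity is really used.

**Lemma 4.** *We have $F_a\le0$ on $(a,\infty)$.*

*Proof.* Suppose that $F_a(x_0)>0$ for some $x_0>a$. We claim that
$$
F_a\ge0\quad\text{on }(a,x_0].\tag{11}
$$
Since $F_a$ is continuous, $W'>0$ and $p(a)=0$, formula (10) with $b=a$ then gives $p(x_0)<0$, which is a contradiction.

Let $\rho$ be the right derivative of $-\log T$. It is nonnegative and nonincreasing, and $T'=-\rho T$ almost everywhere. The function $F_a$ is locally Lipschitz on $(a,\infty)$, and for almost every $x>a$,
$$
\frac{F_a'(x)}{T(x)}=-1+\int_{[0,a]}\rho(x-y)\,\frac{T(x-y)}{T(x)}\,m(dy).
$$
Both $\rho(x-y)$ and $T(x-y)/T(x)=\exp\int_0^y\rho(x-s)\,ds$ are nonnegative and nonincreasing in $x$. As $m\ge0$, the right side is nonincreasing in $x$. So $F_a$ is first nondecreasing and then nonincreasing, where either phase may be absent. Thus (11) holds whenever $\liminf_{x\downarrow a}F_a(x)\ge0$.

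Suppose first that $a>0$, and take $0<b<a$. Apply (10) at $x=a$. Since $p(a)=0\le p(b)$, the function $F_b$ cannot be negative throughout $(b,a]$. Choose $x_b\in(b,a]$ with $F_b(x_b)\ge0$. As $T$ is nonincreasing,
$$
k(x_b)-\kappa\ge\int_{[0,b]}T(a-y)\,m(dy).
$$
Let $b\uparrow a$. Since $m$ has no atom at $a$, we obtain, for every $x>a$,
$$
k(a)-\kappa\ge\int_{[0,a)}T(a-y)\,m(dy)\ge\int_{[0,a]}T(x-y)\,m(dy).
$$
Hence $F_a(x)\ge k(x)-k(a)$, which tends to $0$ as $x\downarrow a$. This proves (11).

Suppose now that $a=0$, so that $F_0=k-\kappa-zW(0)T$. If $W(0)=0$, then $F_0$ is decreasing and (11) is immediate. If $W(0)>0$, then (1) and $W'(0+)<\infty$ give $\sigma=0$, $\lambda<\infty$ and $zW(0)=(c-\kappa)/(q+\lambda)$. Hence $F_0(0+)=0$ by (3), and (11) holds again. $\square$

*Proof of Theorem 1.* Suppose first that $\kappa W(0)\ge1$. By (1), this means that $X$ has bounded variation and $S\ge c/q$. Take $w(x)=x^+$. Then $G(x)=\int_0^xk(y)\,dy$, and $k\le c\le\kappa$ by (3). Lemma 2 gives $v_\pi(x)\le x+S$ for every admissible $\pi$, so the take-the-money-and-run strategy is optimal. This proves (ii). If $\lambda=\infty$ or $S=c/q$, then (7) shows that the barrier strategy at $0$ has the same value. This proves (i) in the present case.

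Suppose now that $\kappa W(0)<1$. Choose $a$ as above, and let $w=u_a$ on $[0,\infty)$ and $w=0$ on $(-\infty,0)$. By (6), $w(x)-x=m[0,x\wedge a]$ for $x\ge0$, which is nonnegative, continuous and nondecreasing. Moreover, $dw=dH-p_a(y)\,dy$. By (8) and (9), $K*dw$ has the density
$$
G(x)=z+\kappa x+\int_a^{x\vee a}F_a(y)\,dy,\qquad x>0.
$$
By Lemma 4, $G(x)-\kappa x$ is nonincreasing. Lemma 2 now gives $u_\pi\le u_a$ for every admissible $\pi$, so the barrier strategy at $a$ is optimal. $\square$

## Appendix A

We derive (4). The process $U_{t+}=X_t-L_{t+}$ is a right-continuous semimartingale with left limits $U_{t-}$. Since $L$ is left-continuous, $U_s=U_{s-}+\Delta X_s$. The jump of $f(U_{t+})$ at a time $s>0$ is therefore
$$
\big(f(U_{s-}+\Delta X_s)-f(U_{s-})\big)-\big(f(U_s)-f(U_s-\Delta L_s)\big).
$$
Apply Itô's formula [13, Theorem II.32] to $e^{-qt}f(U_{t+})$, and insert the Lévy–Itô decomposition of $X$. Let $B$ be the Brownian motion in this decomposition and $\widetilde N$ the compensated jump measure of $-X$. Compensating the first bracket above yields (4), with
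$$
M_t=\sigma\int_0^te^{-qs}f'(U_{s-})\,dB_s+\int_0^t\!\int_{(0,\infty)}e^{-qs}\big(f(U_{s-}-y)-f(U_{s-})\big)\,\widetilde N(ds,dy).
$$
The term $s=0$ of the sum in (4) is $f(x)-f(U_{0+})$.

Both $f$ and $f'$ are bounded on every left half-line, and $U_{s-}$ is locally bounded. After localization, the two integrands in $M$ are bounded by constant multiples of $1$ and $1\wedge y$, respectively. Hence $M$ is a local martingale.
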